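# WHAT A COLLAPSED CHART CAN REACH: FACTORING AS A SEARCH OVER SEEDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If a frozen random chart generates $L$ matrices that a network multiplies, the gradient of the product vanishes to order $L-1$ at zero latent. Generating the product as one matrix removes this collapse. We ask what such a merge does to intrinsic dimension, understood as the number $d$ of latent coordinates at which a solution exists. For Gaussian charts and wide factors we answer for all tasks at once, convex or not, asymptotically in $d$. Merging never lowers the dimension. It can raise it by a factor of order $\log L$, and by no more. The reason is that a product of $L$ generated matrices reaches as far as the best of $L^{(1/2-o_L(1))d}$ independently drawn merged charts. On convex tasks the range of the saving is exact: for two factors, as in an attention score, it runs from one to two. Factoring a block can therefore reverse which of two tasks appears easier. The proofs rest on a dimension-free Slepian inequality for arbitrary Lipschitz functions of Gaussian vectors.

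## 1 INTRODUCTION

Spend $d$ latent coordinates on increasing one linear functional of a matrix. If a random chart generates the matrix directly, the best unit latent gains $\sqrt d$ standard deviations. Now let the chart generate two wide factors, with $d/2$ coordinates each. The gain becomes the top singular value of a square Gaussian matrix of side $d/2$, which is $\sqrt{2d}$. The product has zero gradient at the origin, yet it does the work of twice as many coordinates.

Anonymous (2026) call this vanishing gradient *collapse*. They compute its *functional order* from the computation graph and show that merging a product lowers the order at a fixed budget. They note that merging also changes the reachable set, but they do not compare the two sets. Neither set contains the other, and the calculation above concerns only a linear objective. Is there a task for which the merged chart has the longer reach? How much longer can the reach of the factored chart be?

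- **We prove that adding a factor never shortens reach.** This holds for every task, with no convexity assumption and no dependence on the ambient dimension (Theorem 1).
- **We identify what the factors supply.** They act as a search over about $L^{d/2}$ chart seeds. A merged chart recovers the difference with $O(\log L)$ times the budget (Theorem 2).
- **We find the exact range on convex tasks.** Both ends occur, so two parameterizations of one block can rank tasks in opposite orders (Proposition 2).
- **We extend Slepian's inequality to Lipschitz functions of Gaussian vectors,** with an error independent of their dimension (Theorem 3).

These results concern the existence of solutions. They do not say that training finds them.

## 2 RELATED WORK

**Thresholds for random subspaces.** Li et al. (2018) introduced the measurement. Larsen et al. (2022) bound its threshold from one side by a Gaussian width. Cheng et al. (2026) locate it for convex targets, using Amelunxen et al. (2014). These formulas do not settle our question, because the preimage of a convex set under a matrix product is generally not convex.

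**Factors and seeds.** NOLA generates two factors from frozen random bases (Koohpayegani et al., 2024). SeedLM searches over seeds and fits a few linear coefficients for each (Shafipour et al., 2025). Theorem 2 relates idealized forms of the two designs.

**Random polynomial maps.** A square system of Gaussian forms of degree $L$ in $d$ variables has $L^{(d-1)/2}$ real projective roots on average (Shub & Smale, 1993). Our seed count has the same exponent. Montanari & Subag (2023) bound the threshold for solving Gaussian equations. For one family of targets their bounds match at large degree and show a gain of $\log L$. For a linear objective the gain is a spin-glass ground state (Auffinger et al., 2013; Subag, 2017). These works treat particular targets, whereas our comparisons are uniform over all targets at each degree.

**Gaussian comparison.** Slepian (1962) compares maxima of scalar processes, and we use the soft-maximum interpolation of Chatterjee (2005). Neeman (2014) compares vector processes by fixing the covariance and changing the sets; we need the reverse. The closest method is that of Issa (2024) and Bates & Sohn (2025), who compare multi-species and single-species spin glasses. The latter combine interpolation with Talagrand's positivity principle (Panchenko, 2007), and their theorem contains the linear-objective case of Theorem 1(b). Our new step is to apply that principle to the *gradients of the objective*, which themselves depend on the process.

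## 3 THEORY

We replace a wide product by a Gaussian process (Section 3.1), compare these processes (Sections 3.2–3.4), and solve two tasks exactly (Section 3.5). Appendix A contains the proofs.

### 3.1 FROM A PRODUCT OF MATRICES TO A KERNEL

Fix $L$ and consider a block with inner width $n$,
$$S(z)=n^{-(L-1)/2}\,W_L\cdots W_1,\qquad W_\ell=\sum_i u_{\ell,i}A_{\ell,i}.$$
The frozen matrices $A_{\ell,i}$ have independent standard Gaussian entries, so the chart spans a uniformly random subspace. The latent $z\in S^{d-1}$ is used in one of two ways.

- *Shared:* $u_\ell=z$ for every $\ell$.
- *Split:* $L$ divides $d$, the latent consists of $L$ blocks $z_\ell$ of equal size and norm, and $u_\ell=\sqrt L\,z_\ell$.

The case $L=1$ is the *merged* chart.

The host reads the block through $N$ Frobenius-orthonormal matrices, as $X_z=(\langle R_a,S(z)\rangle)_{a\le N}$. Reading all entries is a special case. Take the set of readouts for which the rest of the host can meet the loss threshold, and assume that it is nonempty and excludes zero. Its positive multiples form a cone $\mathcal A$, the *task*. By homogeneity, the chart with unconstrained latent norms contains a solution exactly when some $X_z$ lies in $\mathcal A$. We assume nothing else about the host or the loss.

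For two latents put $q=\langle z,z'\rangle$ and $q_\ell=\langle u_\ell,u'_\ell\rangle$, so that $q$ is the mean of the $q_\ell$. The block has kernel
$$K(z,z')=\prod_\ell q_\ell\ \ge\ 1-L(1-q).\tag{1}$$
The inequality follows by induction from $(1-a)(1-b)\ge0$. We write $\mathsf F_L(d)$ for the shared kernel $q^L$ and $\mathsf F_L^{\rm split}(d)$ for the split one.

Throughout, a *kernel* is positive semidefinite with unit diagonal. It defines a centred Gaussian process $X^K$ in $\mathbb R^N$ with independent coordinates of covariance $K$. Put
$$V_\psi(K)=\mathbb E\max_t\psi(X^K_t).$$
The main example is $\psi=-\operatorname{dist}(\cdot,\mathcal A)$. For 1-Lipschitz $\psi$ the maximum is a 1-Lipschitz function of a standard Gaussian vector. Its variance is therefore at most one, and $V_\psi$ describes typical chart draws.

**Proposition 1 (Finite width).** Let $P=N+d$ and $n\ge P^2\log^4P/d$. As $d\to\infty$, uniformly over the readouts and over 1-Lipschitz $\psi$,
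$$\mathbb E\max_z\psi(X_z)=V_\psi(K)+o(\sqrt d).$$
For $L=2$ the condition need only hold with $nr$ in place of $n$, where $r$ is the minimum of $\|R\|_F^2/\|R\|_{\rm op}^2$ over nonzero $R$ in the span of the readouts.

When $N$ is proportional to $d$, a width of order $d\log^4d$ suffices. From here on we work with kernels.

**Definition 1 (Dominance).** For kernels depending on $d$, write $K\preceq K'$ if $V_\psi(K)\le V_\psi(K')+o(\sqrt d)$ as $d\to\infty$, uniformly over all $N$ and all 1-Lipschitz $\psi:\mathbb R^N\to\mathbb R$.

The unit $\sqrt d$ is the distance by which a merged chart can move a linear functional. An error measured against the output norm $\sqrt N$ would say nothing in the usual regime $d\ll N$.

### 3.2 MONOTONICITY: A FACTOR NEVER COSTS REACH

**Theorem 1 (Monotonicity).** For every $L\ge1$,

(a) $\mathsf F_L(d)\preceq\mathsf F_{L+1}(d)$;

(b) $\mathsf F_L(d)\preceq\mathsf F_L^{\rm split}(d)$.

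Each factor adds one to the functional order. Among shared charts, the most collapsed one thus has the longest reach on every task. The merged chart has the shortest reach of all the charts considered.

### 3.3 THE SIZE OF THE GAIN: A SEARCH OVER SEEDS

Let $M\cdot K$ denote $\lceil M\rceil$ independent copies of $K$, with the maximum taken over the copy as well as the latent. For $L\ge2$ set
$$\lambda_L=\max\Big\{1,\ \frac{L}{60\,(4+\log\log L)}\Big\}.$$

**Theorem 2 (Factors and seeds).** There is an absolute constant $C$ such that, for every $L\ge2$ and for $K=\mathsf F_L(d)$ or $K=\mathsf F_L^{\rm split}(d)$,
$$\lambda_L^{d/2}\cdot\mathsf F_1(d)\ \preceq\ K\ \preceq\ L^{d/2}\cdot\mathsf F_1(d)\ \preceq\ \mathsf F_1\big(\lceil C\log L\rceil\,d\big).$$

Since $\lambda_L=L^{1-o(1)}$, each coordinate of a deep product is worth one merged coordinate plus $(\frac12-o(1))\log_2L$ bits of seed choice. This rate is the same for all tasks. The constant $60$ is not optimized, and for small $L$ the left inequality is just Theorem 1.

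**Definition 2 (Intrinsic dimension).** Let $\operatorname{gap}_L(d)=\mathbb E\min_z\operatorname{dist}(X^K_z,\mathcal A)$ for $K=\mathsf F_L(d)$. For a slack $\varepsilon>0$, let $d_L^\varepsilon(\mathcal A)$ be the least $d$ with $\operatorname{gap}_L(d)\le\varepsilon\sqrt d$.

Charts are nested in $d$, so the gap is nonincreasing. Theorems 1 and 2 then give the following directly.

**Corollary 1 (All tasks).** For $L\ge2$ and $0<\varepsilon<\varepsilon'$ there is $d_0$ such that every task, in every ambient dimension, satisfies
$$d_L^{\varepsilon'}\le\max\{d_0,\,d_{L-1}^{\varepsilon}\},\qquad d_1^{\varepsilon'}\le\lceil C\log L\rceil\max\{d_0,\,d_L^{\varepsilon}\}.$$

The first multiplier is exactly one, and the second does not depend on the slack.

### 3.4 THE COMPARISON INEQUALITY

Both theorems come from the principle that less correlated vectors reach further, whatever the target. Write $x_-=\max\{-x,0\}$.

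**Theorem 3 (Vector comparison).** Let $K,K',Q_1,\dots,Q_J$ be kernels on a finite set $T$ such that, entrywise,
$$K'\le K+\sum_{j=1}^J(Q_j)_-.$$
Then for every $\delta>0$, every $N$ and all 1-Lipschitz functions $\psi_t:\mathbb R^N\to\mathbb R$,
$$\mathbb E\max_t\psi_t(X_t^K)\ \le\ \mathbb E\max_t\psi_t(X_t^{K'})+\delta\sqrt{\log|T|}+C(\delta,J).$$

The case $J=0$ is Slepian's hypothesis. The extra kernels let us ignore pairs with negative overlap. Some error term is necessary: for $\psi_1(x)=x$ and $\psi_2(x)=-x$ on $\mathbb R$, identical variables give a larger expected maximum than independent ones.

### 3.5 TWO EXACTLY SOLVABLE TASKS

Let $E_L=\lim_d d^{-1/2}\,\mathbb E\max_z\langle\mathcal G,z^{\otimes L}\rangle$, where $\mathcal G$ is a standard Gaussian tensor. The limit exists (Auffinger et al., 2013; Subag, 2017). We have $E_1^2=1$, $E_2^2=2$ and $E_L^2\sim\log L$. Define an *exact fit* and a *rough fit* by
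$$\mathcal E_m=\{x:x_1=\dots=x_m=0\},\qquad \mathcal R_m=\{(x_1,x_\perp)\in\mathbb R^{1+m^2}:x_1\ge\|x_\perp\|/\sqrt m\}.$$

**Proposition 2 (Convex tasks).** Fix $L$ and $\eta\in(0,1)$, and let $\varepsilon$ be sufficiently small. Let $\mathcal A$ be a closed convex cone, and put $k=(\mathbb E\operatorname{dist}(g,\mathcal A))^2$ for standard Gaussian $g$. For all sufficiently large $k$,
$$(1-\eta)\,k/E_L^2\ \le\ d_L^\varepsilon(\mathcal A)\ \le\ (1+\eta)\,k.$$
Both $\mathcal E_m$ and $\mathcal R_m$ have $k\sim m$. For large $m$,
$$d_L^\varepsilon(\mathcal E_m)\ge(1-\eta)m,\qquad d_L^\varepsilon(\mathcal R_m)\le(1+\eta)m/E_L^2.$$

At $L=1$ this is the known conic threshold, and the general lower bound is Gordon's (1985). The upper bound for $L\ge2$ comes from Theorem 1. The two examples show that the multipliers in Corollary 1 are optimal, apart from the value of $C$. To leading order they also give the following dimensions.

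| Task | merged | two factors |
|---|---|---|
| exact fit $\mathcal E_{2m}$ | $2m$ | $2m$ |
| rough fit $\mathcal R_{3m}$ | $3m$ | $1.5m$ |

The merged chart finds the first task easier, and the factored chart finds the second easier. No correction factor that depends only on the host can reconcile the two measurements.

## 4 RELATION TO REPORTED MEASUREMENTS

We ran no experiments. Two observations in Table 16 of Anonymous (2026) bear on the theory.

**The merged score crosses later.** On PROTEINS the factored attention score meets the target at $d=256$ and the merged score at $1024$. With the embedding frozen the values are $2048$ and $4096$. The direction agrees with Theorem 1. We do not claim an explanation, since those runs use cosine charts, narrow heads, finite training and a single chart draw.

**The base point.** A Gaussian initialization of a factor can be treated as one more chart direction. A zero-centred split chart with $d+L$ coordinates therefore contains an initialization-centred one with $d$. In our model, a shift as large as the reported one, from $64$ to $2048$, could not come from reach.

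## 5 CONCLUSION

Merging a wide product restores its gradient at the origin and gives up an implicit search over seeds. The cost in intrinsic dimension ranges from nothing to a factor of order $\log L$, depending on the task. Our error terms have no explicit rate, and we do not treat structured charts. It remains open whether the sharp convex constant $E_L^2$ can replace $C\log L$ for all tasks.

## REFERENCES

T. Ahle et al. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.

D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 2014.

Anonymous. Intrinsic dimension in frozen weight space: Distortion at solution, collapse at origin. Submitted to ICLR 2027, 2026.

A. Auffinger, G. Ben Arous, and J. Černý. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.*, 2013.

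E. Bates and Y. Sohn. Balanced multi-species spin glasses. arXiv:2507.06522, 2025.

C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.

S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

A. Cheng, A. Eslamian, J. Cheng, M. Zargham, and Q. Cheng. Predicting when random low-dimensional reparameterizations train neural networks. arXiv:2608.12597, 2026.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

V. Issa. Existence and uniqueness of permutation-invariant optimizers for Parisi formula. Preprint, 2024.

S. A. Koohpayegani et al. NOLA: Compressing LoRA using linear combination of random basis. *ICLR*, 2024.

B. Larsen, S. Fort, N. Becker, and S. Ganguli. How many degrees of freedom do we need to train deep networks: A loss landscape perspective. *ICLR*, 2022.

C. Li, H. Farkhoor, R. Liu, and J. Yosinski. Measuring the intrinsic dimension of objective landscapes. *ICLR*, 2018.

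A. Montanari and E. Subag. Solving systems of random equations via first and second-order optimization algorithms. arXiv:2306.13326, 2023.

J. Neeman. A multidimensional version of noise stability. *Electron. Commun. Probab.*, 2014.

D. Panchenko. A note on Talagrand's positivity principle. *Electron. Commun. Probab.*, 2007. arXiv:0708.2453.

C. A. Rogers. Covering a sphere with spheres. *Mathematika*, 1963.

R. Shafipour et al. SeedLM: Compressing LLM weights into seeds of pseudo-random generators. *ICLR*, 2025.

M. Shub and S. Smale. Complexity of Bézout's theorem II: Volumes and probabilities. In *Computational Algebraic Geometry*, 1993.

D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.*, 1962.

E. Subag. The complexity of spherical $p$-spin models: A second moment approach. *Ann. Probab.*, 2017.

## A PROOFS

### A.1 PROOF OF THEOREM 3

We use the following form of the positivity principle (Panchenko, 2007, Theorem 1). On a Euclidean unit sphere define
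$$\Gamma(w)=v\sum_{p\ge1}2^{-p}x_p\langle\mathcal G_p,w^{\otimes p}\rangle,$$
where the $x_p$ are uniform on $[0,1]$, the $\mathcal G_p$ are standard Gaussian tensors, and all are independent. For each $\eta>0$ there is $v$, independent of the dimension, with the following property. For any probability measure $\nu$ on the sphere, two independent samples from the measure proportional to $e^\Gamma\nu$ have inner product at most $-\eta$ with probability at most $\eta$, on average over $\Gamma$. In particular,
$$\mathbb E\langle w,w'\rangle_-\le2\eta.\tag{2}$$

Given the $x_p$, the field $\Gamma$ is centred Gaussian and almost surely smooth. Its value and its derivative along any unit tangent vector have variance at most $v^2$, because $\sum_p p4^{-p}<1$.

Assume $|T|\ge2$ and $\delta\le1$. Set $\sigma=\delta/3$ and $\eta=\sigma^2/(2J+16)$, and fix the corresponding $v$.

**Smoothing.** Let $f_t(x)=\mathbb E\,\psi_t(\sqrt{1-\sigma^2}\,x+\sigma g)$ with $g$ standard Gaussian. Either process $X$ has the law of $\sqrt{1-\sigma^2}X+\sigma\tilde X$, where $\tilde X$ is an independent copy. Conditioning on $X$, Jensen's inequality and Gaussian concentration give
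$$0\le\mathbb E\max_t\psi_t(X_t)-\mathbb E\max_tf_t(X_t)\le\sigma\sqrt{2\log|T|}.\tag{3}$$
All derivatives of $f_t$ are bounded, and $\|\nabla f_t\|\le1$. Integration by parts gives $\partial_j\partial_if_t=\frac{1-\sigma^2}{\sigma}\mathbb E[g_j\,\partial_i\psi_t]$. Bessel's inequality in $j$, summed over $i$, yields
$$\|\nabla^2f_t\|_F\le1/\sigma.\tag{4}$$
This Frobenius bound is what removes the dependence on $N$.

**A perturbation indexed by gradients.** Define the unit vectors
$$w_t(x)=\Big(\tfrac12\nabla f_t(x),\ \sqrt{1-\tfrac14\|\nabla f_t(x)\|^2}\;e_t\Big)\in\mathbb R^N\oplus\mathbb R^T.$$
By (4), $\|Dw_t\|_F\le1/\sigma$. Choose unit vectors $a_{j,t}$ with Gram matrix $Q_j$. Take fields $\Gamma_0,\dots,\Gamma_J$ as above, independent of each other and of the processes, and put
$$h_t(x)=\Gamma_0(w_t(x))+\sum_{j=1}^J\Gamma_j(a_{j,t}),\qquad \Phi\big((x_t)_t\big)=\log\sum_te^{\beta f_t(x_t)+h_t(x_t)}.$$
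For fixed $(x_t)$, keeping one term gives the lower bound below, and Jensen's inequality gives the upper bound:
$$\beta\max_tf_t(x_t)\le\mathbb E_\Gamma\Phi\le\beta\max_tf_t(x_t)+\log|T|+(J+1)v^2.\tag{5}$$

**Interpolation.** Let $Z=\sqrt\tau X^K+\sqrt{1-\tau}X^{K'}$, with the two processes independent. Let $p_t\propto e^{\beta f_t+h_t}$ be probability weights and let $\xi_t=\beta\nabla f_t+\nabla h_t$, all evaluated at $Z_t$. For $s\ne t$ the mixed Hessian block of $\Phi$ is $-p_sp_t\,\xi_s\xi_t^\top$. The kernels agree on the diagonal, so Gaussian integration by parts gives
$$\frac d{d\tau}\mathbb E\Phi(Z)=\frac12\,\mathbb E\sum_{s\ne t}p_sp_t\,(K'-K)(s,t)\,\langle\xi_s,\xi_t\rangle.\tag{6}$$

**The term of order $\beta^2$.** Put $Q_0(s,t)=\langle w_s(Z_s),w_t(Z_t)\rangle$. For $s\ne t$ we have $\langle\nabla f_s,\nabla f_t\rangle=4Q_0(s,t)\in[-1,1]$. Treating the two signs of this number separately, and using $|K'-K|\le2$, we get
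$$(K'-K)\,\langle\nabla f_s,\nabla f_t\rangle\le8(Q_0)_-+\sum_{j=1}^J(Q_j)_-.$$
Fix $j\in\{0,\dots,J\}$ and condition on $Z$ and on all fields except $\Gamma_j$. Push $p$ forward under $t\mapsto a_{j,t}$, or under $t\mapsto w_t(Z_t)$ if $j=0$. The result is a fixed measure tilted by $e^{\Gamma_j}$. Hence (2) gives $\mathbb E\sum_{s,t}p_sp_t(Q_j)_-\le2\eta$. The contribution to (6) is at most $\frac12\beta^2(16+2J)\eta=\frac12\beta^2\sigma^2$.

**The remaining terms.** Condition on $Z$ and on the uniform variables, and let $\pi_t\propto e^{\beta f_t}$ be probability weights. By Jensen's inequality,
$$p_t\le\pi_t\exp\Big(h_t-\sum_s\pi_sh_s\Big).$$
The exponent is centred Gaussian with variance at most $4(J+1)v^2$. The vector $\nabla h_t$ is centred Gaussian too. The columns of $Dw_t$ are tangent to the sphere, so $\mathbb E\|\nabla h_t\|^2\le v^2/\sigma^2$ and $\mathbb E\|\nabla h_t\|^4\le3v^4/\sigma^4$. Cauchy–Schwarz now gives
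$$\mathbb E\sum_tp_t\|\nabla h_t\|^2\le\kappa^2,$$
where $\kappa$ depends only on $\delta$ and $J$.

Thus (6) is at most $\frac12\beta^2\sigma^2+2\beta\kappa+\kappa^2$. Integrate over $\tau$, apply (5) and (3), and choose $\beta=\sqrt{\log|T|}/\sigma\ge1$. The total error is at most
$$\big(\sqrt2+\tfrac32\big)\sigma\sqrt{\log|T|}+2\kappa+\kappa^2+(J+1)v^2.\qquad\square$$

### A.2 THREE RULES FOR DOMINANCE

Call a family of kernels *regular* if it meets two conditions, with constants independent of $d$:

- its index set is a compact subset of $[M]\times S^{d'-1}$, where $\log M+d'=O(d)$;
- $1-K=O(\|z-z'\|^2)$ within each of the $M$ copies.

All kernels compared below are regular. For products this follows from (1).

**Lemma 1.** Let $K$ be regular, with index set $T$.

(a) Suppose that a map $\iota$ into the index set of $K'$ satisfies $K'(\iota s,\iota t)\le K(s,t)+\sum_{j\le J}Q_j(s,t)_-$, for kernels $Q_j$ and fixed $J$. Then $K\preceq K'$.

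(b) Suppose that $T=[M]\times S^{d'-1}$ and that $K$ is rotation invariant. Let $\mathcal Z\subset S^{d'-1}$ be compact, and suppose that the distance from a uniform point to $\mathcal Z$ tends to zero in probability. Then $K\preceq K|_{[M]\times\mathcal Z}$.

(c) $e^{o(d)}\cdot K\preceq K$.

*Proof.* Write $X_s=Y+Y'$ and $X_t=Y-Y'$. The vectors $Y,Y'$ are independent, and the coordinates of $Y'$ have variance $(1-K(s,t))/2$. Given $Y$, the difference $\psi(X_s)-\psi(X_t)$ is an odd 2-Lipschitz function of $Y'$. It is therefore centred and subgaussian with variance proxy $2(1-K(s,t))$. Dudley's entropy bound gives, for $0<\eta\le2$,
$$\omega(\eta):=\mathbb E\sup_{i,\ \|z-z'\|\le\eta}|\psi(X_{i,z})-\psi(X_{i,z'})|=O\big(\eta\sqrt{d\log(4/\eta)}\big),$$
uniformly in $N$ and $\psi$.

(a) Restrict $K$ to an $\eta$-net of log-size $O(d\log(4/\eta))$, at cost $\omega(\eta)$, and apply Theorem 3. Divide by $\sqrt d$. Then let $d\to\infty$, $\delta\to0$ and $\eta\to0$, in that order.

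(b) Rotating $\mathcal Z$ by an independent uniform rotation does not change the law of the restricted maximum. Given the process, its unrestricted maximizer lies within $\eta$ of the rotated set with probability $1-o(1)$. The expected loss is at most $\omega(\eta)+o(1)\,\omega(2)$.

(c) Gaussian concentration gives $V_\psi(M\cdot K)\le V_\psi(K)+\sqrt{2\log\lceil M\rceil}$. $\square$

In particular, (b) allows us to drop a bounded number of latent coordinates.

### A.3 PROOF OF THEOREM 1

(a) On $[-1,1]$ we have $q^{L+1}\le q^L+2q_-$. Apply Lemma 1(a) with $Q_1=Q_2=q$.

(b) The $L$ blocks of a uniform unit vector have norms $L^{-1/2}+o(1)$ in probability. By Lemma 1(b), we may restrict $\mathsf F_L(d)$ to the split latents. Both $\prod_\ell q_\ell$ and $(L^{-1}\sum_\ell q_\ell)^L$ are 1-Lipschitz in each $q_\ell$ on $[-1,1]^L$. The AM–GM inequality for the positive parts therefore gives
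$$\prod_\ell q_\ell\le q^L+2\sum_\ell(q_\ell)_-.$$
Apply Lemma 1(a). $\square$

### A.4 PROOF OF THEOREM 2

**Cutting the sphere.** For fixed $r\in(0,1)$, the sphere $S^{d-1}$ is covered by $r^{-d}e^{o(d)}$ Euclidean balls of radius $r$ (Rogers, 1963). Assign each $z$ to one such ball, with centre $c_j$, and define
$$\iota_r(z)=(j,\hat z),\qquad \hat z=\big(x,\sqrt{1-\|x\|^2}\big)\in S^d,\qquad x=(z-c_j)/r.$$
Within a ball, distances grow by a factor of at least $1/r$, so
$$\langle\hat z,\hat z'\rangle\le1-(1-q)/r^2.\tag{7}$$

**The middle inequality.** Take $r=L^{-1/2}$ and give each ball an independent merged chart. Within a ball, (7) and (1) give $\langle\hat z,\hat z'\rangle\le K$. Across balls, the new kernel is $0\le K+K_-$. Lemma 1(a) yields $K\preceq(L^{d/2}e^{o(d)})\cdot\mathsf F_1(d+1)$. Parts (b) and (c) remove the extra coordinate and the factor $e^{o(d)}$.

**Seeds with a common component.** The other two inequalities place many seeds inside one chart, where they cannot be exactly independent. For $0\le\rho<\frac12$, let $\mathsf B(M,\rho)$ be the kernel of
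$$X_{i,u}=\sqrt\rho\,y_0+\sqrt{\tfrac12-\rho}\;y_i+G_iu/\sqrt2,\qquad 1\le i\le\lceil M\rceil.$$
Here $u$ is a unit vector, and the $y_i$ and $G_i$ are independent and standard Gaussian. The kernel equals $(1+\langle u,u'\rangle)/2$ within a copy and $\rho$ across copies. By Lemma 1(b), it does not matter whether $u$ ranges over $S^d$ or $S^{d-2}$.

**Lemma 2.** If $\lambda\ge1$ and $\mu^{1-2\rho}>2\lambda$, then $\lambda^{d/2}\cdot\mathsf F_1(d)\preceq\mathsf B(\mu^{d/2},\rho)$.

*Proof.* Apply $\iota_r$ to each copy, with $r=2^{-1/2}$. Within a ball, (7) gives $(1+\langle\hat z,\hat z'\rangle)/2\le q$. As above, it follows that $\lambda^{d/2}\cdot\mathsf F_1(d)\preceq\mathsf B(M,0)$ for an integer $M=(2\lambda)^{d/2}e^{o(d)}$.

Let $V=V_\psi(\mathsf B(M,0))$ and
$$f(y)=\mathbb P_G\Big(\max_u\psi\big((y+Gu)/\sqrt2\big)\ge V-2\Big).$$
Chebyshev's inequality and a union bound give $\mathbb Ef\ge1/(2M)$.

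Now let $M'=\lceil\mu^{d/2}\rceil$. Given $y_0$, the copies in $\mathsf B(M',\rho)$ reach $V-2$ independently, each with probability
$$\pi(y_0)=\mathbb E_yf\big(\sqrt{2\rho}\,y_0+\sqrt{1-2\rho}\,y\big).$$
Reverse hypercontractivity (Borell, 1982), with exponents $0$ and $1-2\rho$, states that $\mathbb E\log\pi\ge(1-2\rho)^{-1}\log\mathbb Ef^{1-2\rho}$. Since $f^{1-2\rho}\ge f$, Markov's inequality for $-\log\pi\ge0$ gives
$$\mathbb P(\pi<1/M')\le\frac{\log 2M}{(1-2\rho)\log M'}\le1-c$$
for large $d$, where $c=c(\lambda,\mu,\rho)>0$. So some copy reaches $V-2$ with probability at least $c/2$. The maximum has variance at most one, and hence $V_\psi(\mathsf B(M',\rho))\ge V-2-\sqrt{2/c}$. $\square$

**The left inequality.** By Theorem 1 we may assume that $\lambda_L>1$ and that the latent is shared. Set
$$\rho=1/\log L,\qquad \mu=2e^2\lambda_L,\qquad \Delta^2=(4\log\log L+16)/L.$$
Then $\rho<\frac12$ and $1<\mu<\Delta^{-2}<L$. Thus $\mu^{2\rho}<e^2$, and Lemma 2 applies.

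A maximal $\Delta$-separated subset of $S^{d-1}$ has at least $\Delta^{-d}e^{-o(d)}$ points. For large $d$ we can choose $\lceil\mu^{d/2}\rceil$ of them, denoted $c_i$. Identify $S^{d-2}$ with the unit sphere of $c_i^\perp$, and send $(i,u)$ to
$$z=\sqrt{1-1/L}\;c_i+u/\sqrt L.$$
Within a copy, writing $s=\langle u,u'\rangle$,
$$\langle z,z'\rangle^L=\big(1-(1-s)/L\big)^L\le e^{s-1}\le\tfrac{1+s}2+s_-.$$
Across copies, $\|z-c_i\|^2\le2/L$ gives $\|z-z'\|\ge\Delta-\sqrt{8/L}\ge\sqrt{2\log\log L/L}$. Hence $\langle z,z'\rangle\le1-\log\log L/L$, and
$$\langle z,z'\rangle^L\le\rho+\langle z,z'\rangle_-.$$
Apply Lemma 1(a) with $Q_1=\mathbf 1_{i=i'}\langle u,u'\rangle$ and $Q_2=\langle z,z'\rangle$. It gives $\mathsf B(\mu^{d/2},\rho)\preceq\mathsf F_L(d)$.

**The right inequality.** Apply Lemma 2 with $\lambda=L$, $\rho=\frac14$ and $\mu=L^5$. Draw $M=\lceil\mu^{d/2}\rceil$ independent uniform isometric embeddings $U_i:\mathbb R^d\to\mathbb R^D$. Using $\frac14$-nets and the spherical cap bound,
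$$\mathbb P\Big(\max_{i\ne j}\|U_i^\top U_j\|_{\rm op}>\tfrac14\Big)\le M^2\,9^{2d}\,e^{-D/128}.$$
This is below one for $D=\lceil C\log L\rceil d$ with $C$ absolute. Fix a family outside this event, and send $(i,u)\in[M]\times S^{d-2}$ to $U_i(1,u)/\sqrt2$. Inner products equal $(1+\langle u,u'\rangle)/2$ within a copy and are at most $\frac14$ across copies. Lemma 1(a) gives $\mathsf B(M,\frac14)\preceq\mathsf F_1(D)$. $\square$

### A.5 PROOF OF PROPOSITION 1

Constants here may depend on $L$. By translation and uniform approximation, we may assume that $\psi$ is smooth with bounded derivatives and that $\psi(0)=0$.

**A net.** Both $X_z$ and $X_z^K$ have the form $\mathcal X(u_1\otimes\dots\otimes u_L)$, where the entries of $\mathcal X$ have second moment one. So $\mathbb E\|\mathcal X\|_F^2\le P^{L+1}$. The tensor product is $L$-Lipschitz in $z$. Restricting to a $P^{-L}$-net $T$ therefore changes each expected maximum by $O(1)$, and $\log|T|=O(d\log P)$.

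**The conditional covariance.** Let $H_z=n^{-(L-1)/2}W_{L-1}\cdots W_1$, and let $R(a)=\sum_ba_bR_b$ for $a\in\mathbb R^N$. Given the first $L-1$ layers, $X$ is centred Gaussian with covariance blocks
$$a^\top\Sigma_{zz'}a'=q_L\,\big\langle H_zR(a)^\top,\ H_{z'}R(a')^\top\big\rangle.$$
Layer $\ell$ acts by $B\mapsto n^{-1/2}A_\ell(u_\ell\otimes B)$, where $A_\ell=[A_{\ell,1},A_{\ell,2},\dots]$. This is a recursive sketch in the sense of Ahle et al. (2020). Tensoring multiplies inner products by $q_\ell$.

Take two fixed inputs of Frobenius norm at most $2$, and let $t\le1$. By polarization and Bernstein's inequality, multiplication by $n^{-1/2}A_\ell$ changes their inner product by more than $t$ with probability at most $4e^{-cnt^2}$. For $L=2$ and unit $a,a'$, the inputs have squared operator norm at most $1/r$, and the same bound holds with $nr$ in place of $n$.

Take a union bound over the layers, the pairs in $T$, and the pairs in a $\frac14$-net of $S^{N-1}$. With probability at least $1-e^{-P}$,
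$$\max_{z,z'\in T}\|\Sigma_{zz'}-K(z,z')I\|_{\rm op}\le\theta,\qquad\theta=O\big(\sqrt{d/P}\,\log^{-3/2}P\big).$$
The exceptional event contributes $o(1)$, by Cauchy–Schwarz and the bound on $\mathcal X$. Condition on its complement.

**Comparison.** Put $\tilde X_z=\Sigma_{zz}^{-1/2}X_z$. Each $\tilde X_z$ is standard Gaussian, so
$$\mathbb E\max_{z\in T}\|X_z-\tilde X_z\|\le\theta\big(\sqrt N+\sqrt{2\log|T|}\big)=o(\sqrt d).$$
The processes $\tilde X$ and $X^K$ have equal diagonal covariance blocks. Their other blocks differ by $O(\theta)$ in operator norm. Interpolate $\log\sum_ze^{\beta\psi(x_z)}$ between them as in (6), without the perturbation. The derivative is $O(\theta\beta^2)$ in absolute value, so the expected maxima differ by at most $\beta^{-1}\log|T|+O(\theta\beta)$. Optimizing over $\beta$ gives $O(\sqrt{\theta\log|T|})=O(\sqrt d\,\log^{-1/4}P)$. $\square$

### A.6 PROOF OF PROPOSITION 2

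Write $w(T)=\mathbb E\max_{t\in T}\langle g,t\rangle$. Gordon's (1985) inequality states that, for compact sets $T,T'$ of unit vectors and a standard Gaussian matrix $G$,
$$\mathbb E\min_{t\in T}\max_{t'\in T'}\langle t',Gt\rangle\ge w(T')-w(T).$$
Let $\mathcal W$ be the set of unit vectors in the polar cone of $\mathcal A$. Then $\operatorname{dist}(x,\mathcal A)$ is the positive part of $\max_{y\in\mathcal W}\langle y,x\rangle$, so $\sqrt k-1\le w(\mathcal W)\le\sqrt k$.

**Lower bound.** Taking $T=\{z^{\otimes L}\}$ and $T'=\mathcal W$ gives
$$\operatorname{gap}_L(d)\ge\sqrt k-1-(E_L+o(1))\sqrt d.$$
At $d=\lfloor(1-\eta)k/E_L^2\rfloor$ this exceeds $\varepsilon\sqrt d$ when $\varepsilon$ is small and $k$ is large.

**Upper bound.** Let $G$ be $N\times d$ with $d=\lceil(\sqrt k+3)^2\rceil$. Gordon's inequality gives $\mathbb E\min_{y\in\mathcal W}\|G^\top y\|\ge2$, so this minimum is positive with probability at least $\frac34$. On that event, polarity gives $\operatorname{Im}G+\mathcal A=\mathbb R^N$. An additional column can then be written as $Gx+a$ with $a\in\mathcal A$, and the nonzero latent $(-x,1)$ maps into $\mathcal A$. The variance bound gives $\operatorname{gap}_1(d+1)\le2$. Theorem 1 then gives $\operatorname{gap}_L(d+1)=o(\sqrt d)$.

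**Rough fit.** The distance to $\mathcal R_m$ lies between $(1+1/m)^{-1/2}$ and $1$ times the positive part of $\|x_\perp\|/\sqrt m-x_1$. Hence $k\sim m$.

Take $d=\lceil m/E_L^2\rceil$, and choose the latent that maximizes the first coordinate. That coordinate has mean $(1+o(1))\sqrt m$ and variance at most one. The other coordinate processes are independent of this choice, so $x_\perp$ is standard Gaussian. Thus $\operatorname{gap}_L(d)=o(\sqrt m)$.

**Exact fit.** Here the distance is the norm of the first $m$ coordinates, so $k\sim m$. Let $d=\lfloor(1-\eta)m\rfloor$. By Theorem 2 (trivially when $L=1$),
$$\operatorname{gap}_L(d)\ge\mathbb E\min_{i\le L^m}s_{\min}(G_i)-o(\sqrt m),$$
where the $G_i$ are independent $m\times d$ standard Gaussian matrices.

Choose a constant $b\ge2$ with $\mathbb P(\|G\|_{\rm op}>b\sqrt m)\le(2L)^{-m}$, and let $t\le1$. If $\|G\|_{\rm op}\le b\sqrt m$ and $s_{\min}(G)\le t\sqrt m$, then some point $z$ of a fixed $(t/b)$-net has $\|Gz\|\le2t\sqrt m$. This has probability at most
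$$(3b/t)^d\,(2\sqrt e\,t)^m\le(10\,b\,t^\eta)^m.$$
Choose $t$ with $10bt^\eta\le1/(2L)$. A union bound over $i$ gives $\operatorname{gap}_L(d)\ge(t-o(1))\sqrt m$, which proves the claim for $\varepsilon<t$. $\square$
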